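# A Maximum Principle for Stopped Information Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026a) showed that, for every nondegenerate Borel class of bounded convex losses, the dimension exponent $\beta$ of minimax bandit regret and the exponent $\alpha_{\rm stop}$ of stopped information complexity satisfy

$$\beta=\frac{1+\alpha_{\rm stop}}2 .$$

We give a shorter proof. Choose a prior that maximizes Bayes regret plus a convex potential. One efficient experiment would raise this objective in expectation, so the maximizer must have small Bayes risk. This bounds minimax regret directly by the statewise complexity, without concatenating experiments or counting returns to a risk scale. Conversely, stopping a nearly minimax policy gives one Borel rule that serves every prior. The exponent identity therefore needs no measurable selection. We also recover the bounds for the full convex class and, separately, the exact equality of the statewise and measurable-policy profiles.

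## 1 Introduction

Fix a convex body $C\subset\mathbb R^d$ and an unknown continuous convex function $F:C\to[0,1]$. In each round the learner picks $X_t\in C$ and sees $O_t=F(X_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Writing $\Delta_f=f-\min_C f$, we measure performance by

$$R_T=\sum_{t=1}^T\Delta_F(X_t).$$

Xu (2026a) describes the dimension dependence of this problem through a local quantity: the best ratio of cost to progress for an adaptive experiment that must halt once posterior risk has fallen by a constant factor. Its worst case comes in two forms. The *statewise profile* chooses an experiment separately at each prior. The *policy profile* requires one measurable rule to make all these choices.

The original proof bounds regret by running experiments one after another. It has to select them measurably, retain a random target at each risk scale, and control how often the posterior returns to a scale. The result is a bound in terms of the policy profile. A belief-state dynamic program, a selection theorem and a truncation argument then connect that profile to the statewise one.

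**Why one experiment is enough.** Let $V_T(Q)$ be the optimal Bayes regret under a prior $Q$. An experiment with regret $R_Z$ and terminal posterior $Q_Z$ satisfies

$$V_T(Q)\le \mathbb E R_Z+\mathbb E V_T(Q_Z).$$

Its progress at scale $b$ is at most the expected increase of an explicit convex function $G_b$ of the posterior. Hence, at a maximizer of $V_T+\lambda\sum_b G_b/b$, no experiment has ratio below $\lambda$. We use the complexity hypothesis only at this prior.

**Why selection can be dropped.** A nearly minimax policy does not depend on the prior. To turn it into an experiment, we only need to halt it when the posterior risk is small, and this is a Borel condition. The two arguments close a cycle:

$$\max\{0,2\beta-1\}\le\alpha^{\rm state}\le\alpha^{\rm policy}\le\max\{0,2\beta-1\}.$$

**Relation to prior work.** The definitions and the characterization are due to Xu (2026a), whose proof is the only earlier one we know. We keep four ingredients of that proof and reprove each: compactness of policy laws under pure noise, the volume bound for sublevel sets, first-hit truncation of a low-regret policy, and the hardness of a linear prior. For finitely many actions, the reduction to finitely supported priors appears in Lattimore and Szepesvári (2019).

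Measuring information by the expected change of a convex or concave function of the posterior goes back to DeGroot (1962), and it underlies the regret analysis of Russo and Van Roy (2016). Xu and Zeevi (2025) maximize a regularized one-round objective over beliefs. Bellman comparisons with information potentials appear in Xu (2026b), and Proposition C.1 of Xu (2026a) uses one as a lower-bound criterion. Comparing two Bellman inequalities at an extremal point is the classical maximum principle; see Crandall et al. (1992). Our contribution is to apply that principle to $V_T$, with a potential that accounts for both kinds of progress.

Section 2 gives the statements and Section 3 some consequences. Appendix A contains the whole proof of the characterization. Appendix B proves the exact equality of the profiles, which Appendix A does not use.

## 2 Profiles, transfers, and the exponent identity

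For each $d$ and each convex body $C\subset\mathbb R^d$, let $\mathfrak F_d(C)$ be a class of continuous convex functions $C\to[0,1]$ that is Borel in the uniform topology. We suppress $\mathfrak F$ from the notation and set $\sup\emptyset=0$.

A policy chooses $X_t$ as a Borel function of an independent seed $U$ and the history $H_{t-1}=(X_i,O_i)_{i<t}$. For every policy, the law of $(U,H_t)$ under the loss $f$ has density

$$L_f(h_t)=\exp\sum_{i\le t}\Big(o_if(x_i)-\tfrac12f(x_i)^2\Big)$$

with respect to its law under *pure noise*, meaning the zero loss. A prior $Q$ therefore has posterior $Q_h(df)\propto L_f(h)\,Q(df)$. The same formula holds at a finite stopping time $N$, by applying it on each event $\{N=t\}$. The Bayes risk is

$$r(Q)=\min_{x\in C}\int\Delta_f(x)\,Q(df).$$

The maps $(Q,h)\mapsto Q_h$ and $r$ are Borel; for $r$, take the infimum over a countable dense subset of $C$.

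Fix constants $0<c_A<\gamma<\vartheta<1$. For $0<b\le1$, the *target* $A_b$ is drawn, given $F=f$, uniformly from $S_b(f)=\{x\in C:\Delta_f(x)\le c_Ab\}$, independently of the seed and the noise. Call $s=(Q,b)$ *active* if $\vartheta b<r(Q)\le b$. An *experiment* $\mathcal E$ at $s$ is a policy together with a stopping time $N$ of the filtration $\sigma(U,H_t)$ such that, when $F\sim Q$,

$$1\le N\le\tau:=\inf\{t\ge1:r(Q_{H_t})\le\gamma b\},\qquad \mathbb EN<\infty .$$

Put $Z=(U,H_N)$, $Q_Z=Q_{H_N}$, $R_Z=R_N$ and $\mathsf M=\{N=\tau\}=\{r(Q_Z)\le\gamma b\}$. The ratio of cost to progress is

$$\rho(s,\mathcal E)=\frac{b^2\,\mathbb EN+b\,\mathbb ER_Z}{I(A_b;Z)+d\,\mathbb P(\mathsf M)},\tag{1}$$

with value $+\infty$ if the denominator vanishes. With $s$ ranging over active states that have $1/B\le b\le1$, let

$$\Lambda_C^{\rm state}(B)=\sup_s\inf_{\mathcal E}\rho(s,\mathcal E),\qquad \Lambda_C^{\rm policy}(B)=\inf_\sigma\sup_s\rho(s,\sigma(s)).$$

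Here $\sigma$ is a rule whose queries and stopping decisions are universally measurable in the state, seed and history, and $\sigma(s)$ is the experiment it runs from $s$. For fixed $s$ it agrees almost surely with a Borel rule, so $\Lambda_C^{\rm state}\le\Lambda_C^{\rm policy}$. For $\diamond\in\{{\rm state},{\rm policy}\}$, set

$$\Lambda^\diamond(d,B)=\sup_C\Lambda_C^\diamond(B),\qquad \alpha^\diamond=\sup_{m\in\mathbb N}\limsup_{d\to\infty}\frac{\log\{1+\Lambda^\diamond(d,d^m)\}}{\log d}.$$

On the regret side, put

$$V_T(Q)=\inf_\pi\mathbb E_Q^\pi R_T,\qquad \mathfrak R_C(T)=\inf_\pi\sup_{f\in\mathfrak F_d(C)}\mathbb E_f^\pi R_T,\qquad \mathfrak R(d,T)=\sup_C\mathfrak R_C(T),$$

$$\beta=\sup_{m\in\mathbb N}\limsup_{d\to\infty}\sup_{2\le T\le d^m}\frac{\log\{1+\mathfrak R(d,T)/\sqrt T\}}{\log d}.$$

The next four statements are numbered like their counterparts in Xu (2026a).

**Proposition 2.1 (Finite priors suffice).** *We have $\mathfrak R_C(T)=\sup_QV_T(Q)$, whether $Q$ ranges over all Borel priors on $\mathfrak F_d(C)$ or only over finitely supported ones.*

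**Theorem 2.2 (Transfers).** *Let $B\ge1$.*

*(a) There is a constant $K=K(c_A,\gamma,\vartheta)$ such that, for all $C$ and $T$,*

$$\mathfrak R_C(T)\le \frac TB+K\,dB\log(eB)\,\Lambda_C^{\rm state}(B).\tag{2}$$

*Consequently,*

$$\mathfrak R(d,T)\le(1+K)\sqrt{d\,\{1+\Lambda^{\rm state}(d,T)\}\,T\log(eT)}.\tag{3}$$

*(b) If $D\ge1$ and $\mathfrak R(d,n)<D\sqrt n$ for all integers $2\le n\le5(DB/\gamma)^2$, then*

$$\Lambda^{\rm policy}(d,B)\le\frac{15D^2}{\gamma^2d}.\tag{4}$$

**Theorem 2.3 (The profiles agree).** *For every $C$ and $B\ge1$, $\Lambda_C^{\rm state}(B)=\Lambda_C^{\rm policy}(B)$.*

**Theorem 2.4 (Exponent characterization).** *For every sequence of Borel classes,*

$$\alpha_{\rm stop}:=\alpha^{\rm state}=\alpha^{\rm policy}=\max\{0,2\beta-1\}.\tag{5}$$

*If $\limsup_{d\to\infty}\Lambda^\diamond(d,2)>0$ for either profile, then*

$$\boxed{\ \beta=\frac{1+\alpha_{\rm stop}}2.\ }\tag{6}$$

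*For the class of all continuous convex $[0,1]$-valued losses and every $B\ge2$,*

$$\tfrac23(1-\gamma)^2d\le\Lambda^{\rm state}(d,B)\le\Lambda^{\rm policy}(d,B)\le K_\gamma d^2\operatorname{polylog}(dB).\tag{7}$$

*In particular, $1\le\alpha_{\rm stop}\le2$ for that class.*

**Proof ideas.** The information in (1) is the expected increase in the relative entropy of the target's law. The hitting probability is at most a constant times the expected increase of the hinge $(\vartheta-r(Q)/b)_+$. Both functions are bounded and convex in $Q$. Convexity ensures that an experiment designed for one scale cannot lower, in expectation, the potential of another. This is why returns to a scale never have to be counted.

**Scope.** Theorem 2.4 contains all of Theorem 2.4 in Xu (2026a), which assumes a positive $\liminf$. Identities (5) and (6) and the lower bound in (7) use only textbook facts. The upper bound in (7) uses the regret guarantee of Fokkema et al. (2024), as the original does. Some such input is unavoidable, since by (3) that bound implies $\widetilde O(d^{3/2}\sqrt T)$ regret. We do not revisit Xu's dimple and quadratic examples or the finite-alphabet and finite-cap variants of Theorem 2.3. The characterization does not depend on them.

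## 3 Consequences and what is left open

The proof shows that the exponent is insensitive to several choices in (1). Theorem 2.2(a) never uses the charge $b^2\mathbb EN$, and Theorem 2.2(b) never uses the credit $I(A_b;Z)$. Either term, or both, can be deleted without changing (5). The exponent also does not depend on $c_A,\gamma,\vartheta$. The target enters only through the density bound (8) below, so any target kernel obeying that bound gives the same exponent.

Xu (2026a, equation (25)) asks whether the profile of the full class is at most $d\operatorname{polylog}(dB)$. Rajaraman and Han (2026, Theorem 1.2) prove that minimax regret for $1$-Lipschitz convex losses on the unit ball is $\Omega(d^{4/3}\sqrt T)$ when $T\gtrsim d^{10/3}$. Their problem reduces to the bounded one. With $O(\log T)$ queries, find a number $a$ within $1$ of $f(0)$ with probability at least $1-1/T$. Then work with the $[0,1]$-valued loss $(f-a+2)/4$, adding Gaussian noise to restore unit variance.

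Thus $\beta\ge4/3$ for the full class, and the characterization gives

$$5/3\le\alpha_{\rm stop}\le2 .$$

Their theorem therefore answers the question negatively. The present argument does not locate $\alpha_{\rm stop}$ within this interval.

## A Proof of the transfers and the characterization

### A.1 Reduction to finite priors

*Proof of Proposition 2.1.* Let $v$ be the supremum of $V_T$ over finitely supported priors. Every prior has $V_T(Q)\le\mathfrak R_C(T)$, so it suffices to show $\mathfrak R_C(T)\le v$.

Let $\mathcal P$ be the set of laws on $(C\times\mathbb R)^T$ under which each $o_t$ is standard Gaussian and independent of the preceding coordinates. These are exactly the pure-noise laws of policies: given $P\in\mathcal P$, draw $x_t$ from its conditional law under $P$. The set $\mathcal P$ is convex, tight and weakly closed, hence compact. The regret under $f$ is

$$u(P,f)=\int L_f(h_T)\sum_{t\le T}\Delta_f(x_t)\,P(dh_T).$$

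This is affine in $P$. It is also continuous in $P$, because the integrand is continuous and is dominated by $T\exp(\sum_t|o_t|)$, which is integrable and has the same law under every $P\in\mathcal P$.

For a finite set $S$ of losses, the compact convex set $\{(u(P,f))_{f\in S}:P\in\mathcal P\}$ meets $(-\infty,v]^S$. Otherwise the normal of a strictly separating hyperplane would give a prior on $S$ with $V_T>v$. So the closed sets $\{P:u(P,f)\le v\}$, $f\in\mathfrak F_d(C)$, have the finite intersection property. A point common to all of them is the required policy. $\square$

### A.2 A convex potential for progress

Let $\mu$ be the uniform probability measure on $C$. If $y$ minimizes $f$, convexity gives $(1-c_Ab)y+c_Ab\,C\subseteq S_b(f)$. Hence the $\mu$-density of $A_b$ under any prior $Q$ satisfies

$$p_{Q,b}(x)=\int\frac{\mathbf 1\{x\in S_b(f)\}}{\mu(S_b(f))}\,Q(df)\le(c_Ab)^{-d}.\tag{8}$$

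Define

$$\Phi_b(Q)=\int p_{Q,b}\log p_{Q,b}\,d\mu,\qquad G_b(Q)=\Phi_b(Q)+\frac d{\vartheta-\gamma}\Big(\vartheta-\frac{r(Q)}b\Big)_+ .$$

**Lemma A.1 (Progress raises the potential).** *The function $G_b$ is convex, and it is continuous on the priors over any fixed finite set. With $\kappa=\log(1/c_A)+\vartheta/(\vartheta-\gamma)$,*

$$0\le G_b\le\kappa\,d\log(e/b).\tag{9}$$

*Every experiment at an active state $(Q,b)$ satisfies*

$$\mathbb EG_b(Q_Z)-G_b(Q)\ge I(A_b;Z)+d\,\mathbb P(\mathsf M).\tag{10}$$

*Proof.* The density $p_{Q,b}$ is linear in $Q$, and $r$ is a minimum of linear functions with coefficients in $[0,1]$. This gives convexity and, by bounded convergence, continuity. Jensen's inequality and (8) give $0\le\Phi_b\le d\log\{1/(c_Ab)\}$. Since $\kappa\ge1$, (9) follows.

Given $F$, the target is independent of $Z$. Its conditional density given $Z$ is therefore $p_{Q_Z,b}$. Mutual information is entropy minus conditional entropy, so

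$$I(A_b;Z)=\mathbb E\Phi_b(Q_Z)-\Phi_b(Q).\tag{11}$$

The second term of $G_b$ vanishes at $Q$ because the state is active. At $Q_Z$ it is nonnegative, and on $\mathsf M$ it is at least $d$. This proves (10). $\square$

### A.3 The two transfers

*Proof of Theorem 2.2(a).* Fix a nonempty finite set $S\subseteq\mathfrak F_d(C)$ and work on the simplex of priors on $S$. Each $T$-round policy has a regret vector $u^\pi\in[0,T]^S$, and $V_T(Q)=\inf_\pi\langle Q,u^\pi\rangle$. Thus $V_T$ is Lipschitz. Repeating a Bayes action shows that $V_T(Q)\le T\,r(Q)$.

Every experiment started from $Q$ satisfies

$$V_T(Q)\le\mathbb ER_Z+\mathbb EV_T(Q_Z).\tag{12}$$

To see this, choose finitely many policies whose regret vectors form an $\epsilon$-net, in the supremum norm, of all regret vectors. Run the experiment. Then start afresh the first listed policy that minimizes $\langle Q_Z,u^\pi\rangle$. The total expected regret is at most $\mathbb ER_Z+\mathbb EV_T(Q_Z)+\epsilon$, and discarding all rounds after the $T$-th cannot increase it. Let $\epsilon\downarrow0$.

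We may assume that $\Lambda_C^{\rm state}(B)$ is finite. Fix $\lambda>\Lambda_C^{\rm state}(B)$, let $\mathcal B=\{1,\vartheta,\vartheta^2,\dots\}\cap[1/B,1]$, and let $Q^*$ maximize the continuous function

$$W(Q)=V_T(Q)+\lambda\sum_{b\in\mathcal B}\frac{G_b(Q)}b$$

over the simplex. We claim that $r(Q^*)\le1/B$.

If not, $(Q^*,b)$ is active for some $b\in\mathcal B$, and some experiment at this state has $\rho<\lambda$. Its posterior $Q_Z$ lies in the same simplex and has mean $Q^*$. Apply (12) to $V_T$, (10) to $G_b$, and Jensen's inequality to the potentials at the other scales:

$$\mathbb EW(Q_Z)-W(Q^*)\ge-\mathbb ER_Z+\frac\lambda b\big\{I(A_b;Z)+d\,\mathbb P(\mathsf M)\big\}>0 .$$

The last inequality follows from $\rho<\lambda$. This contradicts maximality and proves the claim.

By (9) and $\sum_{b\in\mathcal B}1/b\le B/(1-\vartheta)$, every prior $Q$ on $S$ now satisfies

$$V_T(Q)\le W(Q)\le W(Q^*)\le\frac TB+\frac{\kappa}{1-\vartheta}\,\lambda\,dB\log(eB).$$

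Let $\lambda\downarrow\Lambda_C^{\rm state}(B)$ and apply Proposition 2.1. This gives (2) with $K=\kappa/(1-\vartheta)$.

For (3), we may again assume that the profile is finite. Choose $B>0$ by

$$B^2=\frac{T}{d\,\{1+\Lambda^{\rm state}(d,T)\}\log(eT)}.$$

If $B<1$, then $\mathfrak R(d,T)\le T\le T/B$. Otherwise $1\le B\le T$, and (2) gives $\mathfrak R(d,T)\le(1+K)T/B$, because the profile is nondecreasing in $B$. $\square$

*Proof of Theorem 2.2(b).* Let $s=(Q,b)$ be active, and suppose that an $n$-round policy has $\mathbb E_QR_n\le\gamma bn/2$. The history $H_n$ contains every action played, so $r(Q_{H_n})\le\mathbb E[\Delta_F(X_t)\mid H_n]$ for each $t\le n$. Averaging gives $\mathbb E\,r(Q_{H_n})\le\gamma b/2$, and Markov's inequality gives $\mathbb P(\tau\le n)\ge1/2$. Halting the policy at $N=n\wedge\tau$ therefore yields an experiment with

$$\rho(s,\mathcal E)\le\frac{b^2n+\gamma b^2n/2}{d/2}\le\frac{3b^2n}d .\tag{13}$$

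Fix $C$. For each of the finitely many horizons $n$ in the hypothesis, fix a policy $\pi_n$ with worst-case expected regret at most $D\sqrt n$. At a state $(Q,b)$ with $1/B\le b\le 1$, take

$$n=\big\lceil4D^2/(\gamma b)^2\big\rceil\le5D^2/(\gamma b)^2$$

and run $\pi_n$ until time $n\wedge\tau$. This rule is Borel, since $Q$ enters only through the test $r(Q_{H_t})\le\gamma b$. As $D\sqrt n\le\gamma bn/2$, inequality (13) applies at every state and gives (4). $\square$

Inequality (13) also recovers the finite-horizon converse in Theorem 2.2 of Xu (2026a). If $0<\lambda<\Lambda^{\rm state}(d,B)$, choose a state $(Q,b)$ at which every ratio exceeds $\lambda$. When $d\lambda/b^2\ge8$, put $n=\lfloor d\lambda/(4b^2)\rfloor$. Then $3b^2n/d<\lambda$, so $\mathfrak R(d,n)\ge\gamma bn/2\ge\gamma\sqrt{d\lambda n/32}$.

### A.4 Passing to exponents

*Proof of (5) and (6).* Applying (3) to $T\le d^m$ gives $\beta\le(1+\alpha^{\rm state})/2$. Hence

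$$\max\{0,2\beta-1\}\le\alpha^{\rm state}\le\alpha^{\rm policy}.$$

If $\beta=\infty$, both identities follow. Otherwise fix $\beta'>\beta$ and $m\in\mathbb N$, and take $D=d^{\beta'}$ and $B=d^m$. The horizon $5(DB/\gamma)^2$ is polynomial in $d$. By the definition of $\beta$, the hypothesis of Theorem 2.2(b) holds for all large $d$, and then

$$\Lambda^{\rm state}(d,2)\le\Lambda^{\rm policy}(d,2)\le\Lambda^{\rm policy}(d,d^m)\le15\gamma^{-2}d^{2\beta'-1}.$$

Thus $\alpha^{\rm policy}\le\max\{0,2\beta'-1\}$, and letting $\beta'\downarrow\beta$ proves (5). If $\beta<1/2$, choosing $\beta'<1/2$ shows that both profiles at $B=2$ tend to zero. Nondegeneracy therefore forces $\beta\ge1/2$, which gives (6). $\square$

### A.5 Calibration of the full class

*Proof of the lower bound in (7).* We use a coordinatewise comparison of Assouad type, as is standard for bandit lower bounds (see, for example, Shamir, 2013). On the Euclidean unit ball, let

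$$f_\theta(x)=\frac12-\frac{\langle\theta,x\rangle}{2\sqrt d},\qquad \Theta\sim{\rm Unif}\{-1,1\}^d .$$

A distribution of signs with mean vector $m$ has Bayes risk $(1-\|m\|/\sqrt d)/2$. So the prior is active at $b=1/2$. Take any experiment at this state, and put $J_i=I(\Theta_i;Z\mid\Theta_{-i})$ and $J=\sum_iJ_i$.

Let $\Theta^{i}$ be $\Theta$ with its $i$-th coordinate set to zero. The law of the finite transcripts under $f_{\Theta^i}$ has mass at most one and does not depend on $\Theta_i$. Using it as the reference measure for mutual information gives

$$J_i\le\mathbb E\log\frac{L_{f_\Theta}(H_N)}{L_{f_{\Theta^i}}(H_N)}=\mathbb E\sum_{t\le N}\Big(\delta_t\xi_t+\frac{\delta_t^2}2\Big)=\frac1{8d}\,\mathbb E\sum_{t\le N}X_{t,i}^2,$$

where $\delta_t=-\Theta_iX_{t,i}/(2\sqrt d)$. The martingale term has mean zero because $\delta_t$ is bounded and $\mathbb EN<\infty$. Summing over $i$ gives $J\le\mathbb EN/(8d)$.

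Independence of the signs implies that both $I(\Theta_i;Z\mid\Theta_{<i})$ and $I(\Theta_i;Z)$ are at most $J_i$. The first bound, with data processing and the chain rule, gives $I(A_b;Z)\le I(\Theta;Z)\le J$. The second, with Pinsker's inequality, gives $\mathbb E\|m_Z\|^2\le2J$ for $m_Z=\mathbb E[\Theta\mid Z]$. On $\mathsf M$ we have $\|m_Z\|^2\ge(1-\gamma)^2d$. Therefore

$$I(A_b;Z)+d\,\mathbb P(\mathsf M)\le\frac{3J}{(1-\gamma)^2}\le\frac{3\,\mathbb EN}{8d(1-\gamma)^2}.$$

The numerator of (1) is at least $\mathbb EN/4$, so $\rho\ge\frac23(1-\gamma)^2d$. $\square$

*Proof of the upper bound in (7).* We use Theorem 2 in the full version of Fokkema et al. (2024), without computational restrictions. For every convex body in $\mathbb R^d$, horizon $n$ and confidence level $\delta$, it provides a policy with the following guarantee. On any fixed convex $[0,1]$-valued loss, with probability at least $1-\delta$, the regret is at most $d^{3/2}\sqrt n\operatorname{polylog}(n,d,1/\delta)$. The noise $\varepsilon$ must satisfy $\mathbb E\varepsilon=0$ and $\mathbb Ee^{\varepsilon^2}\le2$ conditionally on the past and the current action.

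The halved observations $O_t/2$ meet these conditions, since $\mathbb Ee^{\xi_t^2/4}=\sqrt2$. Taking $\delta=1/n$, we obtain universal constants $K_0,q$ such that

$$\mathfrak R(d,n)<K_0\,d^{3/2}\sqrt n\,\log^q(edn)\qquad(n\ge2).$$

Put $D=K_1d^{3/2}\log^q(edB)$ with $K_1\ge1$. For $n\le5(DB/\gamma)^2$ we have $\log(edn)\le K_2\log(eK_1)\log(edB)$, where $K_2$ depends only on $\gamma$ and $q$. Choose $K_1$ so large that $K_0\{K_2\log(eK_1)\}^q\le K_1$. Theorem 2.2(b) then gives

$$\Lambda^{\rm policy}(d,B)\le15\gamma^{-2}K_1^2\,d^2\log^{2q}(edB).$$

This completes the proof of Theorem 2.4. $\square$

## B Exact equality of the profiles

We describe each experiment by its law under pure noise. All experiments then lie in one Polish space, and a single selection suffices. We use two standard facts about standard Borel spaces.

1. A Borel subset of $X\times Y$ with a nonempty section over every $x\in X$ contains the graph of a universally measurable map $X\to Y$. This is the Jankov–von Neumann theorem (Bertsekas and Shreve, 1978, Proposition 7.49).
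2. For a law $P$ on $X\times Y$, the conditional law of $y$ given $x$ has a version that is jointly Borel in $(P,x)$ (Bertsekas and Shreve, 1978, Corollary 7.27.1).

*Proof of Theorem 2.3.* Give $(C\times\mathbb R\times\{0,1\})^{\mathbb N}$ the coordinates $(x_t,o_t,e_t)$, where $e_t=1$ requests a stop. Let $\mathcal P_\infty$ be the set of laws under which each $o_t$ is standard Gaussian and independent of the preceding coordinates. This set is weakly closed, hence Polish.

Each $P\in\mathcal P_\infty$ defines a procedure at each state $s=(Q,b)$. Draw $x_t$ and $e_t$ from their conditional laws under $P$ given the preceding coordinates, and halt at $N_s=\tau\wedge\inf\{t:e_t=1\}$. Conversely, any experiment at $s$ has a pure-noise law $P\in\mathcal P_\infty$, obtained by setting $e_t=\mathbf 1\{N=t\}$ and querying a fixed point after time $N$. In both cases, for every Borel $\varphi\ge0$, change of measure gives

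$$\mathbb E\big[\varphi(s,F,H_N);\,N<\infty\big]=\sum_{n\ge1}\iint\mathbf 1\{N_s=n\}\,\varphi(s,f,h_n)\,L_f(h_n)\,dP\,Q(df).$$

The right side is a Borel function of $(s,P)$. Apply this with $\varphi$ equal, in turn, to

$$1,\qquad n,\qquad \sum_{t\le n}\Delta_f(x_t),\qquad \mathbf 1\{r(Q_{h_n})\le\gamma b\},\qquad \Phi_b(Q_{h_n}).$$

The last function is Borel because the integrand in (8) is jointly Borel in $(f,b,x)$. Together with (11), this shows that the condition $\mathbb EN<\infty$ and the ratio $\rho$ depend only on $(s,P)$, and do so in a Borel way.

If $\Lambda_C^{\rm state}(B)=\infty$ there is nothing to prove, so fix a finite $\lambda>\Lambda_C^{\rm state}(B)$. The active states with $1/B\le b\le1$ form a standard Borel space. The set

$$\{(s,P):\mathbb EN<\infty,\ \rho<\lambda\}$$

is Borel and has a nonempty section over each of them. Fact 1 gives a universally measurable choice $s\mapsto P_s$. By Fact 2, the conditional laws of $P_s$ form one universally measurable rule, and its ratio is below $\lambda$ at every state. Letting $\lambda\downarrow\Lambda_C^{\rm state}(B)$ gives $\Lambda_C^{\rm policy}(B)\le\Lambda_C^{\rm state}(B)$. $\square$
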